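# Weak selection for cooperation under Birth–death updating on random spatial and community networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordinary irregularity can make Birth–death updating favor cooperation. We study the donation game with averaged payoffs, to first order in selection. On networks with large comparable degrees and small ancestral resistance, we reduce the invasion criterion to a function of the graph, with an error bound uniform over introduction rules. The consequences below hold with high probability on unweighted random networks with $N$ sites and degree scale $\log N\ll k\ll N$. On the random geometric graph on a two- or three-dimensional torus, the leading-order condition for cooperation is $c/b<\kappa/k^2-1/N$, with an explicit constant $\kappa>0$. A stochastic block model with two linked communities of unequal mean degree, denser within than between them, has a finite threshold of order $k$. In suitable three-class block models the threshold is an arbitrarily small fraction of the minimum degree, while the death–Birth threshold under uniform introduction is asymptotic to the mean degree. In contrast, Erdős–Rényi graphs with $k\gg\log^2N$ favor cooperation at no benefit–cost ratio under uniform or birth-associated introduction.

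## I. Introduction

Help given to a neighbor also strengthens a rival. In homogeneous populations these effects can cancel [1]. The standard network example is Birth–death (Bd) updating, in which a parent is selected from the whole population and its offspring displaces a neighbor. At weak selection this rule disfavors cooperation on regular graphs [2–4], and more generally on isothermal weighted graphs [5]. Death–Birth (dB) updating favors it on large sparse regular graphs once the benefit–cost ratio exceeds the degree [2]. The contrast is often read as a difference between the two life cycles.

Chowdhury showed that the Bd obstruction is not universal [6]. Widely separated contact weights protect two sites of a six-site path and bring the threshold arbitrarily close to one. A sequel determines the weight contrast this requires [7]. These promoters are designed, and their size is fixed. Enumeration of small unweighted graphs finds none (Ref. [8], as discussed in Ref. [6]). Other routes around the cancellation change the model, by mixing update rules [9], allowing empty sites [10] or conditioning help on patch quality [11]. We ask what unmodified Bd updating does on a large population whose contacts nobody designed.

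We answer this for three standard random networks, at weak selection and with degrees growing faster than $\log N$. Sites scattered at random on a two- or three-dimensional torus promote cooperation once the population exceeds a constant times the squared mean degree (Proposition 5). Two communities of unequal mean degree also promote it, and on some block models Bd has a lower threshold than dB by any prescribed factor (Proposition 4). Erdős–Rényi graphs with degree much larger than $\log^2N$ do not promote it under either usual introduction rule (Proposition 6).

Our starting point is the coalescence criterion of Allen *et al.* [12], in the form given in Ref. [6]. Proposition 8 of Ref. [6] writes the response as an average of local terms, with weights that still require solving for all ancestral pairs. We regroup that average as an inner product of two gradients, bound the inner product by a local sum, and determine the unknown weights on large networks. The estimate is accurate enough to resolve the effect of Poisson density fluctuations. For dB updating on block models, a related mean-field treatment appears in Ref. [13].

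Section II fixes the experiment, and Sec. III derives the general criterion. Section IV applies it to communities. Section V compares random placement with random wiring, and Sec. VI discusses the scope. Appendices A–E contain the proofs in the same order.

## II. The invasion experiment and its response

### A. Payoffs and copying

Consider a connected loopless network on $N$ sites with symmetric weights $0\le w_{ij}\le1$. An unweighted graph has $w_{ij}\in\{0,1\}$. Site $i$ has degree $s_i=\sum_jw_{ij}$, and the contact kernel is $P_{ij}=w_{ij}/s_i$. With $n_i=1$ for a cooperator and $n_i=0$ for a defector, the averaged payoff is $f_i=-cn_i+b(Pn)_i$, where $b,c>0$. At rate one, a parent $i$ is chosen with probability proportional to $1+\delta f_i$. Its offspring replaces $j$ with probability $P_{ij}$.

A single mutant starts at a site drawn from a distribution $\mu$, common to both traits and independent of $\delta$. Its fixation probability is $\rho_C$ or $\rho_D$. We use

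$$
m_i=\frac1{s_i},\quad Z=\sum_im_i,\quad \pi_i=\frac{m_i}Z,\quad
\gamma_{ij}=w_{ij}m_im_j,\quad \vartheta_i=\sum_jP_{ji},
$$

and write $\pi(u)=\sum_i\pi_iu_i$. Uniform introduction is $\mu_i=1/N$, and birth-associated introduction is $\mu_i=\vartheta_i/N$. The mean reciprocal degree of the neighbors of $i$ is

$$
p_i=(Pm)_i=m_i\vartheta_i=\sum_j\gamma_{ij}. \tag{1}
$$

### B. Ancestral pairs and the threshold

Put $\mathsf A=\operatorname{diag}(\vartheta)-P^{\mathsf T}$, so that $-\mathsf A$ generates a neutral ancestral lineage. The matrix $L=\operatorname{diag}(m)\mathsf A$ is the Laplacian with conductances $\gamma$. Two lineages are described by $\mathcal LU=\mathsf AU+U\mathsf A^{\mathsf T}$. The time-integrated neutral disagreement $D_{ij}\ge0$ is the symmetric solution of

$$
D_{ii}=0,\qquad(\mathcal LD)_{ij}=g_i+g_j\quad(i\ne j),\qquad g=N\mu. \tag{2}
$$

The known criterion [6, Eqs. (25)–(28); 12] is

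$$
\partial_\delta(\rho_C-\rho_D)\big|_0=\frac{2(bJ-cK)}{NZ},\qquad
K=\sum_{i<j}\gamma_{ij}D_{ij}>0,\qquad J=-\tfrac12\operatorname{tr}(P^{\mathsf T}LD). \tag{3}
$$

A network with $J>0$ is a *promoter*, with threshold $R=K/J$. For $b/c>R$ it has $\rho_C>\rho_D$ at all sufficiently small $\delta>0$. The derivative in $\delta$ is always taken before the network grows.

## III. From trait turnover to a structural criterion

### A. Alignment of two gradients

Define the *turnover*

$$
\omega_i=m_ig_i+\sum_j\gamma_{ij}D_{ij}.
$$

The expected number of trait changes at $i$ in a neutral invasion, counting the introduction, is $s_i\omega_i/N$. Thus $\omega_i$ measures how much reproductive value changes hands at $i$.

The operator $\mathcal L$ is self-adjoint and nonnegative for $\langle U,V\rangle=\sum_{ij}m_im_jU_{ij}V_{ij}$. Its kernel consists of the constants, so it is positive definite on antisymmetric arrays. For such arrays define

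$$
\mathcal E(x,x')=\langle w\circ x,\ \mathcal L^{-1}(w\circ x')\rangle,
$$

where $\circ$ is the entrywise product. The arrays we need are

$$
(\nabla u)_{ij}=u_i-u_j,\qquad y_{ij}=\frac12\Big(\frac{s_j}{s_i}-\frac{s_i}{s_j}\Big).
$$

**Proposition 1 (Alignment identity and local bound).** *On every network and for every $\mu$,*

$$
2J=\mathcal E(\nabla\omega,y)-\pi(\omega),\qquad 2K=\sum_i\omega_i-\pi(\omega). \tag{4}
$$

*Every antisymmetric $x$ satisfies*

$$
0\le\mathcal E(x,x)\le4\sum_{ij}\frac{\gamma_{ij}x_{ij}^2}{\vartheta_i+\vartheta_j}. \tag{5}
$$

*Proof.* Appendix A proves both statements. Equation (4) is equivalent to the spectral identity in Ref. [6, Proposition 8]. ∎

Cooperation gains when turnover is higher on the low-degree side of contacts. Equal degrees give $y=0$ and $J/K=-1/(N-1)$. The bound (5) contains no relaxation time, so it remains useful on slowly mixing spatial networks.

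### B. Turnover on a large network

Let $q_{ij}=\gamma_{ij}/p_i$ be the distribution of the parent that replaces $i$ at neutrality. For a degree scale $k$, set

$$
\mathcal R=1+\max_i\ \sup_{u\ \text{nonconstant}}\frac{[(qu)_i-\pi(u)]^2}{u^{\mathsf T}Lu},\qquad
\varrho=\frac{\mathcal R}k,\qquad
\sigma^2=\frac1N\sum_i\Big(\frac{s_i}k-1\Big)^2.
$$

The supremum is the effective resistance between the neighborhood of $i$ and the whole population.

**Proposition 2 (Response of a large network).** *For each $H\ge1$ there are $\varrho_0,C>0$ with the following property. If $k/H\le s_i\le Hk$ for all $i$ and $\varrho\le\varrho_0$, then for every $\mu$,*

$$
\left|\frac JK-\frac{\mathcal E(\nabla p,y)-\pi(p)}{\sum_ip_i}\right|
\le C\sqrt\varrho\left(\frac{\sigma^2}k+\frac1{k^2}+\frac1N\right). \tag{6}
$$

*Proof.* Appendix B shows that $\omega$ is nearly proportional to $p$ and controls the gradient of the remainder. ∎

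The main term involves neither coalescence nor $\mu$. The introduction rule can decide the sign on five sites [6], but here it enters only the error.

## IV. Which communities favor cooperation

### A. A rule in terms of degrees

On an expander with few four-cycles, $\mathcal E$ reduces to a sum over edges.

**Proposition 3 (Degree rule).** *Let an unweighted graph have degrees in $[k/H,Hk]$, and let the second smallest eigenvalue of $\operatorname{diag}(s)-w$ be at least $k/H$. Put $\varepsilon_4=\operatorname{tr}(w^4)/(Nk^3)$. For $k\ge k_0(H)$ and every $\mu$,*

$$
\frac JK=\frac1{\sum_ip_i}\sum_{\text{edges }\{i,j\}}
\frac{(s_i^{-2}-s_j^{-2})(p_i-p_j)}{s_ip_i+s_jp_j}
+O_H\Big(\frac{\sqrt{\varepsilon_4}}k\Big). \tag{7}
$$

*Proof.* Appendix C1 bounds the off-diagonal part of $\mathcal L^{-1}$. ∎

An edge helps cooperation when its lower-degree endpoint also has the lower harmonic mean of neighbor degrees. The rule does not require $k$ to grow with $N$. Appendix C1 uses it to give unweighted graphs whose degrees and thresholds both stay bounded as $N\to\infty$.

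### B. Block models and the order of updating

Fix finitely many class proportions $z_\alpha>0$ and a symmetric, nonnegative, irreducible matrix $\Lambda$. Class $\alpha$ has $(z_\alpha+o(1))N$ sites. Sites of classes $\alpha,\beta$ are joined independently with probability $k\Lambda_{\alpha\beta}/N$. Define

$$
d_\alpha=\sum_\beta\Lambda_{\alpha\beta}z_\beta,\qquad
\theta_\alpha=\sum_\beta\frac{\Lambda_{\alpha\beta}z_\beta}{d_\beta},
$$

$$
\Gamma=\Big(\sum_\alpha\frac{z_\alpha\theta_\alpha}{d_\alpha}\Big)^{-1}
\sum_{\alpha<\beta}z_\alpha z_\beta\Lambda_{\alpha\beta}
\frac{(d_\alpha^{-2}-d_\beta^{-2})(\theta_\alpha/d_\alpha-\theta_\beta/d_\beta)}{\theta_\alpha+\theta_\beta}. \tag{8}
$$

**Proposition 4 (Random communities).** *Suppose $\log N\ll k\ll N$.*

1. *The graph is connected with high probability, and $kJ/K\to\Gamma$ in probability, uniformly in $\mu$.*
2. *For two classes with $d_1\ne d_2$, $\Gamma$ has the sign of $\Lambda_{11}\Lambda_{22}-\Lambda_{12}^2$.*
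3. *For every $\epsilon>0$ there is a three-class model that, with high probability, is a promoter with $R<\epsilon\min_is_i$.*
4. *In every model, the dB threshold under uniform introduction, divided by the mean degree, tends to one in probability.*

*Proof.* Appendix C2 proves the first three parts, and Appendix C3 proves the fourth. ∎

In particular, two communities of unequal size promote cooperation when they share one internal edge density exceeding the density between them.

Two classes already suffice to reverse the usual ranking of update rules. Take equal classes with $\Lambda_{11}=\Lambda_{12}=1$ and $\Lambda_{22}=2/t-1$, where $0<t<1$. Their degrees are asymptotic to $k$ and $k/t$, and Proposition 4 gives

$$
R\sim\frac{4(1+4t-t^2)}{(1-t)^3(1+t)}\,k,\qquad R_{\rm dB}\sim\frac{1+t}{2t}\,k.
$$

At $t=1/20$ these are about $5.3k$ and $10.5k$. As $t\to0$, the first coefficient tends to four and the second diverges.

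## V. Random placement and random wiring

### A. Spatial populations

Heterogeneity need not be imposed through classes. Place sites by a Poisson process of intensity $k$ on a torus of side $\ell$ in dimension $d\ge2$, and set $w_{ij}=w(x_i-x_j)$ for $i\ne j$. The fixed measurable kernel $w:\mathbb R^d\to[0,1]$ is even, compactly supported and bounded away from zero near the origin, with $\int w=1$. The mean degree is $k$. The *random geometric graph* is the case in which $w$ is the indicator of a ball of unit volume.

With $\hat w(\xi)=\int w(x)e^{-2\pi\mathrm i\,\xi\cdot x}dx$, define

$$
\kappa=\iint\frac{[\hat w(\xi)-\hat w(\zeta)]^2}{2-\hat w(\xi)-\hat w(\zeta)}\ \hat w(\xi-\zeta)^3\,d\xi\,d\zeta. \tag{9}
$$

**Proposition 5 (Random placement).** *Suppose $\ell\to\infty$ and $k/\log\ell\to\infty$. The network is connected with high probability. In probability and uniformly in $\mu$,*

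$$
\frac JK=\frac\kappa{k^2}-\frac1N+o\Big(\frac1{k^2}+\frac1N\Big). \tag{10}
$$

*The integral (9) converges absolutely. It exceeds $1/40$ for the random geometric graph with $d=2$ or $d=3$. It is positive in every dimension $d\ge2$ when $\hat w\ge0$.*

*Proof.* Appendix D bounds the resistance, evaluates the main term of Eq. (6) and determines its sign. ∎

When $\kappa>0$, promotion has a sharp onset at $N=k^2/\kappa$. Above any fixed larger multiple of $k^2$ the network is a promoter with high probability, and below any fixed smaller multiple it is not. For $N\gg k^2$ the rule is

$$
\frac bc>(1+o(1))\,\frac{k^2}\kappa .
$$

The condition $\hat w\ge0$ includes contacts proportional to the overlap of two identical home ranges.

### B. Independent contacts

Degree fluctuations of the same size give the opposite result when the geometry is removed.

**Proposition 6 (Random wiring).** *Consider the Erdős–Rényi graph with edge probability $k/(N-1)$, where $\log^2N\ll k\ll N$. Under uniform or birth-associated introduction, with high probability,*

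$$
\frac JK\le-(1-o(1))\Big(\frac1{k^3}+\frac1N\Big)<0. \tag{11}
$$

*Proof.* Appendix E expands the turnover to one further order. ∎

In both ensembles degrees fluctuate by a relative amount $k^{-1/2}$. In space, adjacent sites share much of their neighborhoods, so this fluctuation survives the average defining $p_i$. With independent contacts the average removes it, and the smaller remaining term opposes cooperation.

## VI. Discussion

Regular graphs are a misleading guide to Bd updating. They make one factor of $\mathcal E(\nabla\omega,y)$ vanish, and the sign on other networks depends on correlations between neighboring degrees. Random placement and unequal communities both supply favorable correlations without any tuning of weights. The same estimates cover general two-strategy games, whose structure coefficient is $(K+J)/(K-J)$ [6].

The size of the effect differs between the two settings. Uniform random placement requires a threshold of order $k^2$ and a population of at least that order. This helps explain why searches among small graphs miss it. Community structure gives thresholds of order $k$, which can lie far below the dB threshold on the same graph.

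All results are first order in selection and use averaged payoffs. The asymptotic results require large comparable degrees. They do not cover heavy-tailed degree distributions or the giant component of a geometric graph at fixed mean degree. Proposition 1 holds there too, so the remaining task in those cases is to estimate the turnover.

## Appendix A: The alignment identity and its local bound

By the definition of $\omega$, Eq. (2) extends to all $i,j$ as

$$
(\mathcal LD)_{ij}=g_i+g_j-2\delta_{ij}s_i\omega_i. \tag{A1}
$$

Summing against $m_im_j$ annihilates the left side and gives

$$
\sum_im_ig_i=\pi(\omega). \tag{A2}
$$

Since $\sum_i\omega_i=\sum_im_ig_i+2K$, the formula for $K$ follows.

Define the antisymmetric array

$$
U_{ij}=\tfrac12\big[(\mathsf AD)_{ji}-(\mathsf AD)_{ij}+g_i-g_j\big].
$$

For $i\ne j$, Eq. (2) gives $(\mathsf AD)_{ij}=g_i-U_{ij}$. The operator $\mathcal L$ commutes with left multiplication by $\mathsf A$ and right multiplication by $\mathsf A^{\mathsf T}$. Apply it to $U$ and use Eq. (A1) and $\mathsf A\mathbf 1=0$. The terms containing $g$ cancel, leaving

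$$
(\mathcal LU)_{ij}=\mathsf A_{ij}s_j\omega_j-s_i\omega_i\mathsf A_{ji}=w_{ij}(\omega_i-\omega_j).
$$

Therefore

$$
2J=-\sum_{ij}w_{ij}m_i^2(\mathsf AD)_{ij}
=\frac12\sum_{ij}w_{ij}(m_i^2-m_j^2)U_{ij}-\sum_im_ig_i
=\mathcal E(\nabla\omega,y)-\pi(\omega).
$$

For the bound, let $V$ be any antisymmetric array. Its energy is

$$
\langle V,\mathcal LV\rangle=\sum_{i,j,l}\gamma_{il}m_j(V_{ij}-V_{lj})^2.
$$

Antisymmetry gives $V_{ij}+V_{il}=(V_{ij}-V_{lj})+(V_{il}-V_{jl})$. Hence, for each $i$,

$$
2\sum_jq_{ij}V_{ij}^2\le\sum_{j,l}q_{ij}q_{il}(V_{ij}+V_{il})^2\le4\sum_{j,l}q_{ij}q_{il}(V_{ij}-V_{lj})^2.
$$

Multiply by $m_i\vartheta_i^2$, use $\vartheta_iq_{ij}=w_{ij}m_j\le m_j$ on the right, and sum over $i$. This yields

$$
\sum_{ij}(\vartheta_i+\vartheta_j)\gamma_{ij}V_{ij}^2\le4\langle V,\mathcal LV\rangle.
$$

For $V=\mathcal L^{-1}(w\circ x)$ we have $\mathcal E(x,x)=\sum_{ij}\gamma_{ij}x_{ij}V_{ij}=\langle V,\mathcal LV\rangle$. The Cauchy–Schwarz inequality now proves Eq. (5). ∎

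## Appendix B: Turnover on a large network

Constants in this appendix depend only on $H$. The hypotheses give $m_i,p_i\asymp1/k$, $\vartheta_i\asymp1$, $Z\asymp N/k$ and $1/N\le H/k\le H\varrho$. Put

$$
\|u\|_N^2=\frac1N\sum_iu_i^2,\qquad\|x\|_w^2=\frac1{Nk}\sum_{ij}w_{ij}x_{ij}^2.
$$

Then $\|\nabla u\|_w\le C\|u\|_N$, and Eq. (5) implies

$$
|\mathcal E(x,x')|\le C\,\frac Nk\,\|x\|_w\|x'\|_w. \tag{B1}
$$

The matrix $P$ has bounded row and column sums, and $kp-1=P(km-1)$. Consequently

$$
\|y\|_w\le C\sigma,\qquad\|\nabla p\|_w\le C\sigma/k. \tag{B2}
$$

### 1. Separating the first ancestral jump

Define the centered heat kernel and an inner product by

$$
h_i(t,l)=\frac{(e^{-t\mathsf A})_{il}}{m_l}-\frac1Z,\qquad
(F,F')=2\int_0^\infty\sum_lm_lF(t,l)F'(t,l)\,dt,
$$

with norm $\|\cdot\|$. Reversibility makes $h_i(t,l)$ symmetric in $i,l$, and $\sum_lm_lh_i(t,l)=0$. The semigroup property gives the Green function

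$$
G_{ij}=\int_0^\infty h_i(t,j)\,dt=(h_i,h_j),\qquad LG=I-\pi\mathbf 1^{\mathsf T},\qquad G\pi=0. \tag{B3}
$$

Set $\bar h_i=\sum_jq_{ij}h_j$. A zero-sum vector $v$ satisfies $v^{\mathsf T}Gv=\sup_u(v\cdot u)^2/u^{\mathsf T}Lu$. Taking $v=q_{i\cdot}-\pi$ shows that $\|\bar h_i\|^2\le\mathcal R$.

Decompose

$$
h_i=e_i+\bar h_i+r_i,\qquad e_i(t,l)=e^{-\vartheta_it}\delta_{il}/m_i.
$$

By reversibility,

$$
\bar h_i(t,l)+\frac1Z=\sum_j\frac{q_{ij}}{m_j}(e^{-t\mathsf A})_{lj}\in[0,1/\vartheta_i],
$$

so $\bar h_i$ is bounded pointwise. Conditioning on the first jump gives

$$
(h_i-e_i)(t,l)=-\frac{e^{-\vartheta_it}}Z+\int_0^t\vartheta_ie^{-\vartheta_it'}\bar h_i(t-t',l)\,dt',
$$

so $r_i$ is bounded pointwise as well. Every bounded $F$ has $(e_i,F)=O(1)$.

Direct integration gives $\|e_i\|^2=1/p_i$. Since $\delta_{ij}-q_{ij}=L_{ij}/p_i$ and $LGL=L$, we also have $\|e_i+r_i\|^2=\|h_i-\bar h_i\|^2=1/p_i$. Thus $\|r_i\|^2=-2(e_i,r_i)=O(1)$. Expanding the decomposition now shows that, for every site function $|v|\le1$,

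$$
(h_i,vh_j)=\frac{\delta_{ij}v_i}{p_i}+(\bar h_i,v\bar h_j)+O(\sqrt{\mathcal R}). \tag{B4}
$$

We also need a variant of Foster's resistance identity [14]. From $Lq=q^{\mathsf T}L$ and Eq. (B3),

$$
\sum_{i<j}\gamma_{ij}\|\bar h_i-\bar h_j\|^2=\operatorname{tr}(LqGq^{\mathsf T})=\operatorname{tr}(q^2)-1\le CN/k. \tag{B5}
$$

Hence $\|\bar h_i-\bar h_j\|$ has bounded mean square over contacts, even when $\mathcal R$ is large.

### 2. The diagonal condition determines turnover

Let $\bar D=\sum_{ij}\pi_i\pi_jD_{ij}$. Then $D=\bar D+\int_0^\infty e^{-t\mathcal L}\mathcal LD\,dt$. Insert Eq. (A1), write $(e^{-t\mathsf A})_{il}=\pi_l+m_lh_i(t,l)$, and use $D_{ii}=0$. The result is

$$
(h_i,\omega h_i)=\bar D+2(G\nu)_i,\qquad\nu_l=m_lg_l-2\pi_l\omega_l. \tag{B6}
$$

All these relations are linear in $(D,g,\omega)$. We may therefore rescale them so that $\max_i\omega_i=1$, which leaves $J/K$ unchanged. Equation (A2) then gives $\sum_l|\nu_l|\le3$ and $\nu_i\le\pi(\omega)$.

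Applying Eq. (B4) to both sides of Eq. (B6) gives $\omega=\bar Dp+\epsilon$, where

$$
\epsilon_i=2\nu_i+p_iB_i+O(\sqrt{\mathcal R}/k),\qquad
B_i=2\sum_l\nu_l(\bar h_i,\bar h_l)-(\bar h_i,\omega\bar h_i). \tag{B7}
$$

Here $|B_i|\le7\mathcal R$ and $|B_i-B_j|\le8\sqrt{\mathcal R}\,\|\bar h_i-\bar h_j\|$. Together with Eqs. (B2) and (B5), these bounds imply

$$
\frac1N\sum_i|\epsilon_i|\le C\varrho,\qquad
\|\nabla\epsilon\|_w\le C\Big(N^{-1/2}+\varrho\sigma+\sqrt{\varrho/k}\Big). \tag{B8}
$$

In particular $\pi(\omega)\le C\bar D/k+C\varrho$. At a site maximizing $\omega$, Eq. (B7) gives $1\le C\bar D/k+2\pi(\omega)+C\varrho$. For small $\varrho_0$ it follows that $\bar D\ge k/C$. Conversely, $\pi(\omega)\le1$ gives $\bar D\le Ck$.

### 3. The response

We now have $\bar D\sum_ip_i\asymp N$. Equations (4), (B1), (B2) and (B8) give

$$
2K=\bar D\sum_ip_i\,[1+O(\varrho)],\qquad
2J=\bar D\,[\mathcal E(\nabla p,y)-\pi(p)]+O\Big(\frac{N\sigma}k\|\nabla\epsilon\|_w+\varrho\Big).
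$$

The main term of Eq. (6) is $O(\sigma^2/k+1/N)$. The error in $J/K$ is therefore at most a constant times

$$
\frac{\varrho\sigma^2}k+\frac\varrho N+\frac\sigma{k\sqrt N}+\frac{\sigma\sqrt\varrho}{k^{3/2}}.
$$

Since $k^{-1/2}\le\sqrt\varrho$, the third term is at most $\sqrt\varrho\,(\sigma^2/k+1/N)$. The fourth is at most $\sqrt\varrho\,(\sigma^2/k+k^{-2})$. This proves Proposition 2. ∎

## Appendix C: Expanders and block models

### 1. The degree rule

The eigenvalue hypothesis gives $u^{\mathsf T}Lu\ge H^{-4}\sum_im_i[u_i-\pi(u)]^2$. Thus $\mathcal L\ge H^{-4}$ on antisymmetric arrays. Cauchy–Schwarz gives

$$
\mathcal R\le1+H^4\max_i\sum_jq_{ij}^2/m_j=O(1),
$$

so Proposition 2 applies with error $O(k^{-3/2})$.

Put $V_{ij}=w_{ij}y_{ij}/(\vartheta_i+\vartheta_j)$ and $\mathcal KV=P^{\mathsf T}V+VP$. Then $\mathcal LV=w\circ y-\mathcal KV$, so

$$
\mathcal L^{-1}(w\circ y)=V+\mathcal L^{-1}\mathcal KV. \tag{C1}
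$$

Entrywise, $|(\mathcal KV)_{ij}|\le C(w^2)_{ij}/k$. Hence $\langle\mathcal KV,\mathcal KV\rangle\le C\varepsilon_4N/k$. The squared norm of $w\circ\nabla p$ is at most $CN/k^3$. It follows that

$$
\mathcal E(\nabla p,y)=\langle w\circ\nabla p,V\rangle+O(\sqrt{\varepsilon_4}\,N/k^2),
$$

and the first term is the edge sum in Eq. (7).

The diagonal of $w^2$ gives $\varepsilon_4\ge1/(Ck)$, and the top eigenvalue of $w$ gives $\varepsilon_4\ge k/(CN)$. Also $\varepsilon_4\le H^3$. These bounds absorb the terms $O(k^{-3/2})$ and $O(1/N)$, proving Proposition 3. ∎

For a bounded-degree example, join a five-cycle to $K_5$ by a perfect matching. Take the tensor product of this graph with a nonbipartite $k$-regular Ramanujan graph, whose nontrivial eigenvalues have modulus at most $2\sqrt k$. Such graphs of unbounded size exist for arbitrarily large fixed $k$ [15].

The eigenvalues of a tensor product are products of those of its factors. The spectral hypothesis therefore holds with an absolute $H$, and $\varepsilon_4=O(1/k+k/N)$. Sites of degree $3k$ have $kp_i=13/45$, while sites of degree $5k$ have the smaller value $17/75$. The main term of Eq. (7) is a positive constant divided by $k$. It dominates the error for large fixed $k$ and all large $N$.

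### 2. Random communities

Since $k\gg\log N$, Chernoff's bound shows that, with high probability, every site of class $\alpha$ has $k\Lambda_{\alpha\beta}z_\beta(1+o(1))$ neighbors in class $\beta$. Hence $s_i/k\to d_\alpha$ and $\vartheta_i\to\theta_\alpha$ uniformly.

On zero-sum vectors supported in class $\alpha$, the expected Laplacian has eigenvalue $k(d_\alpha+o(1))$. On vectors constant within classes, it acts as $k$ times a matrix converging to a fixed irreducible Laplacian. Its second eigenvalue is thus at least $k/C$. The matrix Bernstein inequality [16] bounds the deviation of the random Laplacian by $O(\sqrt{k\log N})=o(k)$. This gives connectedness and the spectral hypothesis.

Finally $\mathbb E\operatorname{tr}(w^4)=O(Nk^2+k^4)$, so $\varepsilon_4\to0$ in probability. Proposition 3 proves part 1.

The matrix $M_{\alpha\beta}=\Lambda_{\alpha\beta}z_\beta/d_\alpha$ is stochastic and maps the vector $(1/d_\alpha)$ to $(\theta_\alpha/d_\alpha)$. For two classes this gives

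$$
\frac{\theta_1}{d_1}-\frac{\theta_2}{d_2}=\det M\,\Big(\frac1{d_1}-\frac1{d_2}\Big).
$$

Since $\det M$ has the sign of $\det\Lambda$, part 2 follows.

For part 3, fix $0<t<1$. Take class sizes in the ratio $u:1:1$ and

$$
(\Lambda_{\alpha\beta}z_\beta)=\begin{pmatrix}t&1-t&0\\u(1-t)&0&u^{-1}\\0&u^{-1}&u^{-2}\end{pmatrix}.
$$

The corresponding $\Lambda$ is symmetric. As $u\to0$,

$$
d_1=1,\quad d_2\sim u^{-1},\quad d_3\sim u^{-2},\qquad
\theta_1\to t,\quad\theta_2=O(u),\quad\theta_3\to2.
$$

The pair $(1,2)$ contributes $z_1(1-t)(1+o(1))$ to the second sum in Eq. (8), and the pair $(2,3)$ contributes $O(u^3)$. The normalizing sum is $z_1t(1+o(1))$, with $z_1\asymp u$. Thus $\Gamma\to(1-t)/t$. The minimum degree is asymptotic to $k$, so choosing $t$ and then $u$ small proves part 3.

### 3. The death–Birth comparison

Let $\tau_{ij}$ be the mean meeting time of two independent walks, each jumping by $P$ at rate $1/2$. Put $\tau_i=1+\sum_jP_{ij}\tau_{ij}$ and $\varpi_i=s_i/\sum_js_j$. Reference [12] proves

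$$
R_{\rm dB}=\frac{\sum_i\varpi_i\tau_i-2}{\sum_i\varpi_i\tau_ip_i-2},\qquad\sum_i\varpi_i^2\tau_i=1. \tag{C2}
$$

By the spectral bound, two independent walks are within total variation distance $1/N$ of stationarity at a time $t_0=O(\log N)$. From distinct sites they meet at rate at most $H/k$. They therefore meet before $t_0$ with probability $o(1)$, and $\tau_{\max}\ge k/H\gg t_0$. The Markov property at $t_0$ gives

$$
\tau_{ij}=\sum_{l,l'}\varpi_l\varpi_{l'}\tau_{ll'}+o(\tau_{\max})\qquad(i\ne j).
$$

All $\tau_i$ are thus asymptotically equal, and the second identity in Eq. (C2) makes them of order $N$. Since $k\ll N$, the constants $2$ are negligible. The identity $\sum_i\varpi_ip_i=N/\sum_is_i$ proves part 4. ∎

## Appendix D: Random placement

Constants depend only on $w$ and $d$, and estimates of random quantities hold in probability.

### 1. Degrees and resistance

Put $a_i=s_i/k-1$ and $\eta=\max_i|a_i|$. Poisson concentration and a union bound give $N\sim k\ell^d$ and $\eta\to0$. The variance of a degree is at most $k$, so $\sigma^2=O(1/k)$.

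Tile the torus by congruent cubes with side of order one. Choose them small enough that $w\ge1/C$ between points in the same or adjacent cubes. With high probability every cube contains between $k/C$ and $Ck$ sites, and the network is then connected.

Let $u_Q$ and $V_Q$ be the mean and variance of a function $u$ over the sites in cube $Q$. Jensen's inequality gives

$$
\sum_QV_Q+\sum_{Q\sim Q'}(u_Q-u_{Q'})^2\le Cu^{\mathsf T}Lu.
$$

The probability vectors $q_{i\cdot}$ and $\pi$ have entries at most $C/k$. Replacing $u$ by its cube means therefore changes either average by at most $C(\sum_QV_Q)^{1/2}$. Effective resistances on a discrete torus of dimension at least two are $O(\log\ell)$ [14]. Any two cube means thus satisfy $(u_Q-u_{Q'})^2\le C(\log\ell)\,u^{\mathsf T}Lu$.

Hence $\mathcal R=O(\log\ell)$ and $\varrho\to0$. The error in Eq. (6) is $o(k^{-2}+N^{-1})$.

### 2. Linearization and long times

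Let $T=w/k$ and $\tilde a=Ta$. Entrywise,

$$
y_{ij}=-(a_i-a_j)[1+O(\eta)],\qquad kp_i-1=-\tilde a_i+O\big(\eta\,(T|a|)_i\big).
$$

Equations (6) and (B1) give

$$
\frac JK=\frac{\mathcal E(\nabla\tilde a,\nabla a)}N-\frac1N+o(k^{-2}+N^{-1}). \tag{D1}
$$

Put $S_{ij}=w_{ij}\sqrt{m_im_j}$ and $\mathsf A_s=\operatorname{diag}(\vartheta)-S$, and identify site functions with diagonal matrices. The isometry $U_{ij}\mapsto\sqrt{m_im_j}\,U_{ij}$ gives

$$
\mathcal E(\nabla\tilde a,\nabla a)=\int_0^\infty\operatorname{tr}\big([\tilde a,S]^{\mathsf T}e^{-t\mathsf A_s}[a,S]\,e^{-t\mathsf A_s}\big)\,dt. \tag{D2}
$$

We first bound the contribution of $t\ge t_0\ge1$. Let $\lambda_\alpha,\psi_\alpha$ be the orthonormal eigenpairs of $\mathsf A_s$. Note that $[u,S]=[\mathsf A_s,u]$. With the same function $u$ in both arguments, the contribution is

$$
\sum_{\alpha\ne\beta}\frac{(\lambda_\alpha-\lambda_\beta)^2}{\lambda_\alpha+\lambda_\beta}\,e^{-t_0(\lambda_\alpha+\lambda_\beta)}(\psi_\alpha^{\mathsf T}u\psi_\beta)^2.
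$$

Terms with $\lambda_\alpha+\lambda_\beta>1/4$ sum to at most $4e^{-t_0/4}\|[u,S]\|_F^2$, and $\|[u,S]\|_F^2\le CN\|u\|_N^2/k$. The remaining terms sum to at most

$$
\frac1{t_0}\sum_iu_i^2\sum_{\lambda_\alpha\le1/4}\psi_\alpha(i)^2.
$$

The inner sum is $O(1/k)$, because $\vartheta_i\ge1/2$ and

$$
\sum_\alpha(\vartheta_i-\lambda_\alpha)^2\psi_\alpha(i)^2=\sum_jS_{ij}^2\le C/k.
$$

By Cauchy–Schwarz, the tail of Eq. (D2) is at most $CN\sigma^2/(kt_0)$ in modulus.

Now fix $t_0$. In operator norm $\mathsf A_s=I-T+O(\eta)$, and entrywise $S_{ij}=T_{ij}[1+O(\eta)]$. Up to $o(N/k^2)$, the integrand on $[0,t_0]$ is therefore

$$
e^{-2t}\sum_{r,r'\ge0}\frac{t^{r+r'}}{r!\,r'!}\big(M_{r,r'+2}-2M_{r+1,r'+1}+M_{r+2,r'}\big),\qquad
M_{r,r'}=\operatorname{tr}(\tilde aT^raT^{r'}). \tag{D3}
$$

The bracket equals $\operatorname{tr}([\tilde a,T]^{\mathsf T}T^r[a,T]T^{r'})$. Its modulus is at most $C2^{r+r'}N\sigma^2/k$, so limits may be taken term by term.

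### 3. Local averages

For fixed $n=r+r'\ge2$ we claim that

$$
\frac{k^2}NM_{r,r'}\longrightarrow I_{r,r'}=\int w^{*r}w^{*r'}w^{*3}\,dx
=\iint\hat w(\xi)^r\hat w(\zeta)^{r'}\hat w(\xi-\zeta)^3\,d\xi\,d\zeta. \tag{D4}
$$

Here $w^{*0}$ is the point mass at zero. The second equality is Fourier inversion, which applies because $\hat w\in L^2$ and $|\hat w|\le1$.

With $i_n=i_0$, expand

$$
M_{r,r'}=k^{-n-1}\sum_{i_0,\dots,i_{n-1},j}w_{i_0i_1}\cdots w_{i_{n-1}i_0}\,w_{i_0j}\,a_ja_{i_r}.
$$

The multivariate Mecke formula [17] evaluates the expected sum over distinct indices. It integrates their positions against intensity $k$, with those points added to an independent copy of the process. The added points shift each $a$ by $O(1/k)$, so

$$
\mathbb E[a_ja_{i_r}]=k^{-1}w^{*2}(x_j-x_{i_r})+O(k^{-2}).
$$

For large $\ell$, distinct indices thus contribute $\ell^dk^{-1}[I_{r,r'}+O(1/k)]$. A repeated index loses a factor $k$, and $\mathbb E|a_ja_{i_r}|=O(1/k)$ still holds. Those terms contribute $O(\ell^dk^{-2})$. Hence $k\ell^{-d}\,\mathbb EM_{r,r'}\to I_{r,r'}$.

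Write $kM_{r,r'}=\sum_QY_Q$ according to the cube containing $i_0$. Each $Y_Q$ depends only on the $N_Q$ sites within a fixed distance of $Q$, and

$$
|Y_Q|\le(N_Q/k)^n\sum_{i\text{ near }Q}a_i^2.
$$

All moments of $N_Q/k$ and $\sqrt k\,a_i$ are bounded, so $\mathbb EY_Q^2=O(1)$. Distant cubes are independent, and the variance of the sum is $O(\ell^d)$. This proves Eq. (D4).

After multiplication by $k^2/N$, Eq. (D3) converges to

$$
\iint[\hat w(\xi)-\hat w(\zeta)]^2e^{-t[2-\hat w(\xi)-\hat w(\zeta)]}\,\hat w(\xi-\zeta)^3\,d\xi\,d\zeta.
$$

Integrate over $[0,t_0]$ and let $t_0\to\infty$, using the tail bound above and the absolute convergence shown next. With Eq. (D1), this proves Eq. (10).

### 4. Convergence and sign of the constant

Write $\kappa=\int\Psi\hat w^3$, where

$$
\Psi(\xi)=\int\frac{[\hat w(\zeta+\xi)-\hat w(\zeta)]^2}{2-\hat w(\zeta+\xi)-\hat w(\zeta)}\,d\zeta.
$$

By Plancherel's theorem, the numerator integrates to

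$$
2\int w(x)^2[1-\cos(2\pi\xi\cdot x)]\,dx\le2[1-\hat w(\xi)],
$$

with equality when $w$ is an indicator. The function $\sqrt{1-\hat w}$ is even and subadditive, being a multiple of the $L^2(w\,dx)$ norm of $e^{2\pi\mathrm i\,\xi\cdot x}-1$. The denominator is therefore at least $[1-\hat w(\xi)]/2$.

It follows that $0<\Psi(\xi)\le4$ for $\xi\ne0$. This proves absolute convergence, and positivity when $\hat w\ge0$.

For an indicator, let $\beta$ be the supremum of the negative part $\hat w_-$, and put $I_-=\int\hat w_-^3$. The denominator is at most $2(1+\beta)$, so $\Psi\ge(1-\hat w)/(1+\beta)$. Splitting the integral by the sign of $\hat w$ gives

$$
\kappa\ge\frac{\int\hat w^3-\int\hat w^4}{1+\beta}-4I_-. \tag{D5}
$$

Here $\int\hat w^3=\int w\,w^{*2}$ and $\int\hat w^4=\int(w^{*2})^2$. Let $r_0$ be the radius of the ball, $t=|x|/(2r_0)$ and $z=2\pi r_0|\xi|$.

*The disc.* The overlap is $w^{*2}=\frac2\pi(\arccos t-t\sqrt{1-t^2})$, with area element $8t\,dt$. Integration gives

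$$
\int\hat w^3=1-\frac{3\sqrt3}{4\pi},\qquad\int\hat w^4=1-\frac{16}{3\pi^2},
$$

whose difference exceeds $0.1268$. The transform is the Airy amplitude $2\mathrm J_1(z)/z$, with minimum $-0.1322\ldots$. Beyond its first zero $z_1=3.8317\ldots$, its square integrates to $\mathrm J_0(z_1)^2=0.1622\ldots$ [18]. Thus $\beta<0.133$ and $I_-<0.133\times0.163<0.0217$. Equation (D5) gives

$$
\kappa>\frac{0.1268}{1.133}-0.0868>\frac1{40}.
$$

*The ball in three dimensions.* The overlap is $1-\frac32t+\frac12t^3$, with volume element $24t^2dt$. The two integrals are $15/32$ and $34/105$, whose difference exceeds $0.1449$. The transform $3(\sin z-z\cos z)/z^3$ is positive for $z\le4.49$ and has modulus at most $3.08/z^2$ afterwards. With $d\xi=2z^2dz/(3\pi)$, this gives $\beta<0.153$ and $I_-<0.023$. Hence

$$
\kappa>\frac{0.1449}{1.153}-0.092>\frac1{40}.
$$

This completes Proposition 5. ∎

## Appendix E: Random wiring

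Keep the notation $a,\eta,T$ of Appendix D, and put $x=km-1$ and $\chi=(\log N)/k+k/N$. A bar over a site function denotes its uniform average. We write $O_2(r)$ for a vector with $\|\cdot\|_N=O(r)$, and $\langle\cdot,\cdot\rangle_N$ for the corresponding inner product. Estimates hold in probability. Since $k\gg\log^2N$,

$$
\chi k^{-5/2}=o(k^{-3}+N^{-1}). \tag{E1}
$$

Binomial estimates give the following facts:

- $\eta\to0$ in every moment, and $a^r=O_2(k^{-r/2})$ for fixed $r$.
- $\|a\|_N^2\sim1/k$ and $\bar a=O((Nk)^{-1/2})=o(1/k)$.
- Any two distinct sites have $O(k\chi)$ common neighbors.

Also $\|w-\mathbb Ew\|=O(\sqrt k)$ for $k\ge\log N$ [19], so $\|T-\mathbf 1\mathbf 1^{\mathsf T}/N\|=O(k^{-1/2})$. The spectral bounds of Appendix C1 therefore hold, and $\|G\|=O(k)$. Moreover $\|Pu-\bar u\|_N\le Ck^{-1/2}\|u\|_N$ for every $u$. Since $\bar x=O(1/k)$,

$$
kp-1=Px=O_2(1/k),\qquad P(x^2)=\overline{x^2}+O_2(k^{-3/2}). \tag{E2}
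$$

### 1. The next term of the turnover

Both introduction rules have $\mu_i=O(1/N)$, so $\nu_i=O(1/N)$. Rescale by a bounded factor to make $\bar D=k$. Equations (B7) and (E2) give $\omega=1+O_2(1/k)$. Equation (B6) reads

$$
\omega_iG_{ii}=k+2(G\nu)_i-\sum_{l\ne i}\Omega_{il}(\omega_l-\omega_i),\qquad
\Omega_{il}=2m_l\int_0^\infty h_i(t,l)^2dt.
$$

The off-diagonal row sums of $\Omega$ are at most $\|h_i-e_i\|^2=O(1)$. Symmetry of $m_i\Omega_{il}$ bounds the column sums too. By the Schur test,

$$
\omega_iG_{ii}=k+O_2(\chi). \tag{E3}
$$

Equation (B3) gives $G=\operatorname{diag}(p)^{-1}+qG+O(k/N)$ entrywise. Apply this twice and its transpose twice to obtain

$$
G_{ii}=\frac{1+(q^2)_{ii}+(q^3)_{ii}}{p_i}+\big(q^2G(q^2)^{\mathsf T}\big)_{ii}+O(k/N).
$$

The common-neighbor bound gives $(q^2)_{ij}=O(\chi/k)$ for $j\ne i$. Thus $(q^3)_{ii}=O(\chi/k)$ and $\sum_j(q^2)_{ij}^2=O(\chi/k)$, and the two corresponding terms are $O(\chi)$. By Eq. (E2),

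$$
\frac{(q^2)_{ii}}{p_i}=\frac{m_i}{p_i^2}\Big(P\frac{m^2}p\Big)_i=1+x_i+O_2(1/k).
$$

So $G_{ii}-1/p_i$ is bounded pointwise and equals $1+x_i+O_2(\chi)$. Dividing Eq. (E3) by $G_{ii}$ gives

$$
\omega=1-\frac1k+v+O_2(\chi/k),\qquad v=Px-\frac xk=O_2(1/k). \tag{E4}
$$

Equations (4), (B1) and (E1) now yield

$$
\frac JK=(1+o(1))\Big[\frac{\mathcal E(\nabla v,y)}N-\frac1N\Big]+o(k^{-3}+N^{-1}). \tag{E5}
$$

### 2. Reduction to an edge sum

Let $V$ be as in Appendix C1, and define $V'$ in the same way from $\nabla v$. Applying Eq. (C1) to both arguments gives

$$
\mathcal E(\nabla v,y)=\langle w\circ\nabla v,V\rangle+\langle V',\mathcal KV\rangle+\langle\mathcal KV',\mathcal L^{-1}\mathcal KV\rangle.
$$

Both arrays are supported on edges, and the product of their norms is $O(Nk^{-5/2})$. The compression of $\mathcal K$ to such arrays has row and column sums $O(\chi)$, by the common-neighbor bound. Their rows and columns have $O(k)$ nonzero entries, so the spectral estimate for $T$ shows that $\mathcal K$ multiplies their norms by $O(k^{-1/2}+\sqrt{k/N})=O(\sqrt\chi)$. The last two terms are therefore $O(N\chi k^{-5/2})$, which is negligible by Eq. (E1).

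In the first term, replace $\vartheta_i=(s_i/k)[1+(Px)_i]$ by $s_i/k$. The error is $O(\eta Nk^{-3})$, and the result is $k\,v^{\mathsf T}Lm$. Direct calculation gives

$$
k^2Lm=x-Px+x\,Px-P(x^2).
$$

Since $Px=(1+x)Tx$ and $\overline{Tx}=-\bar a$, we have $\bar v=o(1/k)$. By Eq. (E2), the last two terms of $k^2Lm$ then have inner product $o(k^{-2})$ with $v$. Hence

$$
\frac kN\,\mathcal E(\nabla v,y)=\langle Px,x\rangle_N-\|Px\|_N^2-\frac{\|x\|_N^2}k+o\Big(\frac1{k^2}+\frac kN\Big). \tag{E6}
$$

### 3. Neighboring degrees are uncorrelated

Put $\phi_1=-a+a^2$ and $\phi_2=-a+2a^2$. These approximate $x$ and $x+x^2$ within $O_2(k^{-3/2})$, and $T\phi_1,T\phi_2=O_2(1/k)$. Therefore

$$
\langle Px,x\rangle_N=\langle Tx,x+x^2\rangle_N=W+O(k^{-5/2}),\qquad W=\langle T\phi_1,\phi_2\rangle_N.
$$

Given an edge, its endpoint degrees are independent copies of $1+\operatorname{Bin}(N-2,k/(N-1))$. For this law $\mathbb E\phi_1=O(k^{-2})$ and $\mathbb E\phi_2=O(1/k)$, so $\mathbb EW=O(k^{-3})$.

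Adding or removing one edge changes $W$ by at most $C(\eta+1/k)(1+\eta)^4/(Nk)$. The Efron–Stein inequality [20] bounds the variance by the edge probability times the sum of the mean squared changes. This gives $\operatorname{Var}W=o(1/(Nk))$. Since $(Nk)^{-1/2}\le k^{-2}+k/N$, the first term of Eq. (E6) is absorbed by its error.

The second term is nonpositive, and the third is $-(1+o(1))k^{-2}$. Substitution in Eq. (E5) proves Proposition 6. ∎
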